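# Approximability of the Splittable Multiple Knapsack Problem with Pooled Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Splittable Multiple Knapsack Problem with Assignment Restrictions (S-MK-AR), an item may be divided among its admissible knapsacks, and it yields its profit only if all of it is packed. With $n$ items, the problem is NP-hard to approximate within $n^{1-\epsilon}$, even if every knapsack admits only two items. We study it under *pooled capacity constraints*: the admissible knapsacks of each item have total capacity at least $1+\delta$ times its size, where $\delta>0$. Suppose that every knapsack admits at most $\Delta\ge2$ items, and let $\rho=1+1/\delta+\sqrt{\Delta/\delta}$. We give a deterministic polynomial-time $O(\rho)$-approximation algorithm. We also show that the integrality gap of our formulation is $\Theta(\rho)$, and that for fixed $\delta$ and $\Delta$ with $\rho$ large, approximation within $\Omega(\rho/\log^3\rho)$ is NP-hard. For unrestricted $\Delta$ and $m$ knapsacks, we obtain the ratios $O(1+\sqrt{n/\delta})$ and $O(1+(m/\delta)^{1/3})$. For every fixed $\delta>0$, the exponents $1/2$ and $1/3$ are optimal unless P=NP. Finally, we extend the bound in $n$ to arbitrary polymatroids under the analogous constraint, and hence to single-source all-or-nothing flows.

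**Keywords:** Multiple Knapsack Problem, Assignment Restrictions, Splittable Items, Polymatroids, Approximation Algorithms

## 1 Introduction

Miyazaki, Morimoto, and Okabe [12] modeled the allocation of power sources to devices by two multiple knapsack problems. In both, a device is an item, a source is a knapsack, and each item has its own set of admissible knapsacks. Their first problem imposes *capacity constraints*: each admissible knapsack of an item is at least $k$ times as large as the item. For this problem they obtained the ratio $1+\frac{2}{k+1}+\epsilon$. Their second problem, the S-MK-AR, lets a device draw from several small sources at once. For this problem they proved that the ratio $n^{1-\epsilon}$ is NP-hard to achieve.

It is natural to ask whether a capacity constraint also makes the second problem tractable. The constraint of [12] is not the right one for this purpose. It makes every item fit into each of its admissible knapsacks, and so excludes the large items that motivate splitting. (Their algorithm then applies unchanged, since it is analyzed against an LP that permits splitting.) What matters to a splittable item is the *sum* of the capacities it can reach. We therefore require this sum to be at least $1+\delta$ times the size of the item, and we call $\delta$ the *slack*. In a power network, this says that any one device, running alone, has a reserve margin. Individual sources may be arbitrarily small, and the total demand may far exceed the total supply.

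The hard instances of [12] have slack zero: each item needs all the capacity it can reach. This paper determines how the approximability changes when the slack is positive.

**Our Results.** Let $n$ and $m$ be the numbers of items and knapsacks. Suppose that each knapsack admits at most $\Delta\geq 2$ items, and put

$$\rho=1+\frac1\delta+\sqrt{\frac\Delta\delta}.$$

The table summarizes our bounds. The algorithms are deterministic, run in polynomial time, and allow arbitrary sizes, capacities, and profits. The hardness results in the last column are for fixed $\delta>0$ (and, in the first row, fixed $\Delta$ with $\rho$ large). They hold even when all sizes and profits are 1.

| Parameter | NP-hard ratio with no slack, by the reduction of [12] | Our ratio with slack $\delta$ | NP-hard ratio with slack $\delta$ |
|---|---|---|---|
| $\Delta$ | $n^{1-\epsilon}$ already for $\Delta=2$ | $O(\rho)$ | $\Omega(\rho/\log^3\rho)$ |
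| $n$ | $n^{1-\epsilon}$ | $O(1+\sqrt{n/\delta})$ | $n^{1/2-\epsilon}$ |
| $m$ | $m^{1/2-\epsilon}$ | $O(1+(m/\delta)^{1/3})$ | $m^{1/3-\epsilon}$ |

Thus any fixed positive slack gives a constant ratio when $\Delta$ is bounded. For unbounded $\Delta$, it lowers the exponent of $n$ from $1$ to $1/2$, and no larger constant slack lowers it further. The bounds in $n$ and $m$ also have optimal exponents when $\delta=\Theta(n^\gamma)$ for a fixed $\gamma\in[-1,1)$. They therefore cover the range from the hardness of [12], at $\delta=1/n$, to constant ratios, at $\delta=n$. We also show that the integrality gap of our formulation is $\Theta(\rho)$.

The bound in $n$ does not depend on the bipartite structure. We prove it, by a different algorithm, for every polymatroid in which each item has rank at least $1+\delta$ times its size. This covers a directed network with one source, provided that each demand is at most $1/(1+\delta)$ times the maximum flow to its own sink.

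**Related Work.** We know of no earlier approximation result for the S-MK-AR under a pooled constraint with arbitrary assignment restrictions. Without the constraint, choosing the best single item gives the ratio $n$, which is essentially optimal [12]. The case of unit capacities, integer sizes, and profits equal to sizes is a matching problem with lower quotas. For that problem, Arulselvan et al. [1] gave a $(\sqrt m+1)$-approximation algorithm and showed that it is essentially optimal.

Slack assumptions are known to give constant ratios in more structured settings. Jain et al. [9] considered jobs whose time windows are longer than necessary. Kulik et al. [10] considered groups of items that occupy at most half of a common set of identical bins. Davies et al. [6] studied a bicriteria version of Set Packing in which each chosen set may lose a small fraction of its elements. There the relaxation is granted only to the algorithm, whereas here the optimum uses the slack as well. For all-or-nothing flows with large demands, Chaturvedi et al. [5] obtained nearly optimal profit by exceeding the capacities. Our solutions never exceed a capacity.

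We use several known tools. The LP of Section 2 is the strengthened flow LP of [5], specialized to our setting. Sampling followed by deletion of conflicting items follows Bansal et al. [2]; our algorithm adds a phase that repairs conflicts from the pooled slack. Our hard instances add reserve knapsacks to the reduction of [12]. Section 3 uses inequalities of the type introduced by Nemhauser and Wolsey [13], together with the round-or-cut method of Carr et al. [3].

## 2 The Splittable Multiple Knapsack Problem with Pooled Capacity Constraints

### 2.1 Problem Formulation

An instance of the S-MK-AR consists of a bipartite graph $(I,J,E)$ with $|I|=n$ and $|J|=m$. An item $a\in I$ has a size $\ell(a)>0$ and a profit $p(a)\ge0$. A knapsack $b\in J$ has a capacity $c(b)>0$. All numbers are rational. We write $N(\cdot)$ for neighborhoods, and we extend $\ell$, $p$, and $c$ to sets by summation.

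A set $S\subseteq I$ is *packable* if each $a\in S$ can be given $\ell(a)$ units from the knapsacks in $N(a)$ without exceeding any capacity. By the max-flow min-cut theorem, this holds if and only if

$$\ell(T)\le c(N(T))\quad\text{for all }T\subseteq S. \tag{1}$$

We seek a packable set of maximum profit, and we denote this profit by $OPT$. The *S-MK-AR with Pooled Capacity Constraints*, or S-MK-AR-PC($\delta$), is the restriction to instances satisfying

$$c(N(a))\ge(1+\delta)\ell(a)\quad\text{for all }a\in I.$$

In particular, every single item is packable. Throughout, $\Delta\geq 2$ is an integer such that $|N(b)|\le\Delta$ for all $b\in J$.

The problem has the following IP formulation:

$$
\begin{aligned}
\max\ &\sum_{a\in I}p(a)y_a\\
\text{s.t. }&\sum_{b\in N(a)}x_{ab}=\ell(a)y_a, &&\forall a\in I\\
&\sum_{a\in N(b)}x_{ab}\le c(b), &&\forall b\in J\\
&0\le x_{ab}\le c(b)y_a, &&\forall (a,b)\in E\\
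&y_a\in\{0,1\}, &&\forall a\in I.
\end{aligned}
$$

Its LP-relaxation allows $0\le y_a\le1$. We write $p\cdot y$ for the objective value.

### 2.2 Algorithm Sample-and-Refill

The algorithm samples items at a small rate $\tau$ and lets them compete for the space that the LP gave them. Each sampled item loses about a $\tau$ fraction of that space. It recovers the loss by taking about a $\tau/\delta$ fraction of its spare capacity. A knapsack receives about $\tau\Delta$ such requests, so we need both $\tau/\delta$ and $\tau^2\Delta/\delta$ to be small. This is the origin of $\rho$.

Fix a feasible LP solution $(x,y)$, and delete the items with $y_a=0$. Let $u_{ab}=x_{ab}/(c(b)y_a)\in[0,1]$ for $(a,b)\in E$, and let $u_{ab}=0$ otherwise. Then

$$\sum_b c(b)u_{ab}=\ell(a)\quad(a\in I),\qquad \sum_a y_au_{ab}\le1\quad(b\in J). \tag{2}$$

Define the *spare capacity* of $a$ and the *overlap* of $a$ and $a'$ by

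$$\sigma_a=\sum_{b\in N(a)}c(b)(1-u_{ab}),\qquad w(a,a')=\sum_b c(b)u_{ab}u_{a'b}.$$

The pooled constraint and (2) give

$$\sigma_a\ge\delta\ell(a),\qquad \sum_{a'}y_{a'}w(a,a')\le\ell(a). \tag{3}$$

Let $\prec$ be a linear order of the items by non-decreasing size. For a set $R\subseteq I$ with indicator vector $X$, define

$$
\begin{aligned}
r_a&=\frac1{\sigma_a}\sum_{a'\prec a}w(a,a')X_{a'},\\
z_a&=\sum_{b\in N(a)}\frac{c(b)(1-u_{ab})}{\sigma_a}\sum_{a'\in N(b)\setminus\{a\}}X_{a'}\,(u_{a'b}+2r_{a'}),\\
\Psi(R)&=\sum_a p(a)X_a\,(1-2r_a-2z_a).
\end{aligned}
$$

Relative to the spare capacity of $a$, the quantity $r_a$ bounds what $a$ has to recover, and $z_a$ bounds what the other items take. Finally, let

$$\Lambda=\max_b\sum_{a\in N(b)}y_a,\qquad \tau=\frac1{\left\lceil 4+12/\delta+3\sqrt{\Lambda/\delta}\,\right\rceil}.$$

---

**Algorithm 1** Algorithm Sample-and-Refill for the S-MK-AR-PC($\delta$)

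**Step 1.** Solve the LP-relaxation, and let $(x,y)$ be an optimal solution.

**Step 2.** Find a set $R$ with $\Psi(R)\ge\frac\tau2\,p\cdot y$, using Lemma 2.

**Step 3.** Start with empty knapsacks and scan $R$ in the order $\prec$. Give item $a$ a fraction $u_{ab}$ of the current vacancy of each $b\in N(a)$.

**Step 4.** Scan $R$ again in the order $\prec$. Give item $a$ a fraction $v_a=\min\{1,2r_a\}$ of the current vacancy of each $b\in N(a)$.

**Step 5.** Output the items $a$ that have received at least $\ell(a)$ units.

---

No step exceeds a capacity, so the output is packable.

### 2.3 Analysis of the Approximation Ratio of Sample-and-Refill

**Lemma 1.** *For any $R$, Steps 3–5 output a set of profit at least $\Psi(R)$.*

*Proof.* It suffices to show that every $a\in R$ with $r_a+z_a\le1/2$ is output, since the other terms of $\Psi(R)$ are non-positive. We use the inequality $\prod_i(1-\xi_i)\ge1-\sum_i\xi_i$ for $\xi_i\in[0,1]$.

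In Step 3, item $a$ receives

$$\sum_b c(b)u_{ab}\prod_{a'\in R,\ a'\prec a}(1-u_{a'b})\ \ge\ \ell(a)-\sigma_ar_a.$$

When its turn comes in Step 4, the vacancy of $b\in N(a)$ is at least

$$c(b)(1-u_{ab})\prod_{a'\in (R\cap N(b))\setminus\{a\}}(1-u_{a'b})(1-v_{a'}).$$

Since $v_{a'}\le2r_{a'}$, these vacancies sum to at least $\sigma_a(1-z_a)\ge\sigma_a/2$. Since $r_a\le1/2$, we have $v_a=2r_a$. Hence $a$ receives at least $\sigma_ar_a$ further units, for a total of at least $\ell(a)$. $\square$

The order $\prec$ is needed in the next lemma. Without it, one large item could force many small neighbors to refill, and they could use up its spare capacity.

**Lemma 2.** *A set $R$ with $\Psi(R)\ge\frac\tau2\,p\cdot y$ can be found in deterministic polynomial time.*

*Proof.* Put each item $a$ into $R$ independently with probability $\tau y_a$. The variable $r_a$ does not depend on $X_a$, and (3) gives $\mathbb E[r_a]\le\tau/\delta$.

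Fix $a$, and write $\mathbb E_a$ for expectation conditioned on $X_a=1$. Consider $a'\ne a$. The conditioning affects $r_{a'}$ only if $a\prec a'$, and then it increases the expectation by at most $w(a,a')/\sigma_{a'}$. In this case $\sigma_{a'}\ge\delta\ell(a')\ge\delta\ell(a)$. Since $r_{a'}$ does not depend on $X_{a'}$, we obtain in either case

$$\mathbb E_a[X_{a'}r_{a'}]\le\tau y_{a'}\left(\frac\tau\delta+\frac{w(a,a')}{\delta\ell(a)}\right).$$

By (2) and (3), every knapsack $b$ therefore satisfies

$$\mathbb E_a\left[\sum_{a'\in N(b)\setminus\{a\}}X_{a'}(u_{a'b}+2r_{a'})\right]\le\tau+\frac{2\tau^2\Lambda}\delta+\frac{2\tau}\delta.$$

The variable $z_a$ is a convex combination of these sums, so $\mathbb E_a[z_a]$ obeys the same bound. Let $A=4+12/\delta$ and $B=3\sqrt{\Lambda/\delta}$, so that $\tau(A+B)\le1$. Then

$$\mathbb E_a[2r_a+2z_a]\le2\tau+\frac{6\tau}\delta+\frac{4\tau^2\Lambda}\delta=\frac{\tau A}2+\frac49(\tau B)^2\le\frac{\tau A+\tau B}{2}\le\frac12.$$

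It follows that $\mathbb E[\Psi(R)]\ge\frac\tau2\,p\cdot y$. As $\Psi$ is an explicit polynomial of degree at most 3 in $X$, the method of conditional expectations finds the required set. $\square$

**Theorem 1.** *Sample-and-Refill is a deterministic polynomial-time algorithm for the S-MK-AR-PC($\delta$) whose ratio, measured against the LP optimum, is at most*

$$10+\frac{24}\delta+6\sqrt{\frac\Delta\delta}\ \le\ 24\rho.$$

*Proof.* By Lemmas 1 and 2, the ratio is at most $2/\tau\le10+24/\delta+6\sqrt{\Lambda/\delta}$, and $\Lambda\le\Delta$. $\square$

### 2.4 Approximation Ratios in Terms of the Numbers of Items and Knapsacks

Lemmas 1 and 2 hold for any feasible LP solution. This gives the following bound.

**Lemma 3.** *Given a feasible LP solution with $\sum_ay_a\le Y$, we can find in deterministic polynomial time a packable set of profit at least $p\cdot y\,/\,(10+30\sqrt{Y/\delta})$.*

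*Proof.* If $Y\le1/\delta$, take the most profitable item. Its profit is at least $p\cdot y/Y$, and $Y\le\sqrt{Y/\delta}$. Otherwise $1/\delta\le\sqrt{Y/\delta}$. Since $\Lambda\le Y$, we then have $2/\tau\le10+30\sqrt{Y/\delta}$, and Steps 2–5 suffice. $\square$

**Theorem 2.** *The S-MK-AR-PC($\delta$) has deterministic polynomial-time algorithms with ratios $10+30\sqrt{n/\delta}$ and $18+38\lceil(m/\delta)^{1/3}\rceil$.*

*Proof.* The first claim is Lemma 3 with $Y=n$. For the second, take an optimal LP solution and let $D=\lceil(m/\delta)^{1/3}\rceil$.

The vector $(u_{ab})_{b\in N(a)}$ lies in the polytope $\{u\in[0,1]^{N(a)}:\sum_bc(b)u_b=\ell(a)\}$. We call the vertices of this polytope, extended by zeros, the *patterns* of $a$. A pattern has at most one fractional coordinate. In polynomial time, we write $(y_au_{ab})_b$ as $\sum_j\lambda_ju^j$, where the $u^j$ are patterns of $a$, $\lambda_j\ge0$, and $\sum_j\lambda_j=y_a$.

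From now on, $j$ ranges over the patterns used for all items, and $p_j$ is the profit of the item of $j$. By (2), $\sum_j\lambda_ju^j_b\le1$ for every $b$. Call a pattern *wide* if at least $D$ of its coordinates equal 1, and *narrow* otherwise. Let $P_W$ and $P_N$ be the sums of $p_j\lambda_j$ over the two classes. Then $P_W+P_N\ge OPT$.

**Wide patterns.** Summing over all knapsacks gives $\sum_{j\text{ wide}}\lambda_j\le m/D$. Hence the wide patterns, with their weights $\lambda_j$, form a feasible LP solution of value $P_W$ with $Y=m/D$. Since $\sqrt{Y/\delta}\le D$, Lemma 3 gives profit at least $P_W/(10+30D)$.

**Narrow patterns.** We use the alteration argument of [2]. For each item, add a new coordinate that is 1 in its own patterns and 0 in all others. A narrow pattern now has at most $D+1$ non-zero coordinates, and $\sum_j\lambda_ju^j_b\le1$ still holds in every coordinate $b$.

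Select each narrow pattern $j$ independently with probability $\lambda_j/(4(D+1))$, and let $Z_j$ indicate this event. Put

$$q_j=\sum_{b:\,u^j_b>0}\ \sum_{j'\ne j}Z_{j'}u^{j'}_b.$$

Then $q_j$ is independent of $Z_j$, and $\mathbb E[q_j]\le1/4$. Keep the selected patterns with $q_j\le1/2$. If two kept patterns $j$ and $j'$ use a coordinate, its total load is at most $q_j+q_{j'}\le1$. If only one kept pattern uses it, the load from kept patterns is also at most 1. Thus the kept patterns belong to distinct items and respect all capacities.

Their profit is at least $\sum_jp_jZ_j(1-2q_j)$. This quadratic polynomial has expectation at least $P_N/(8D+8)$, and conditional expectations attain that value deterministically.

The better of the two solutions has profit at least $(P_W+P_N)/(18+38D)$. $\square$

### 2.5 Integrality Gap of the IP Formulation Used in Sample-and-Refill

All our lower bounds use one construction. Let $H=(V,F)$ be a loopless multigraph with positive edge weights $\omega$, in which every vertex has weighted degree at most 1. Suppose that $V$ is partitioned into $g$ *groups*. The instance $L(H)$ has item set $V$, with all sizes and profits equal to 1. It has three kinds of knapsacks.

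- Each edge $e$ has an *edge knapsack* of capacity $\omega(e)$, admissible for the two endpoints of $e$.
- Each vertex of weighted degree $d<1$ has a *private knapsack* of capacity $1-d$.
- Each group has a *reserve knapsack* of capacity $\delta$, admissible for all members of the group.

Every item reaches capacity exactly $1+\delta$. If each group has at most $\Delta$ members, each knapsack admits at most $\Delta$ items. Let $F[S]$ denote the set of edges with both endpoints in $S$.

**Lemma 4.** *Every independent set of $H$ is packable in $L(H)$. Every packable set $S$ satisfies $\omega(F[S])\le\delta\min\{|S|,g\}$.*

*Proof.* The items of an independent set can each take all of their edge and private knapsacks. For any $S$, the edge and private knapsacks in $N(S)$ have total capacity $|S|-\omega(F[S])$. At most $\min\{|S|,g\}$ reserve knapsacks lie in $N(S)$. The second claim now follows from (1) with $T=S$. $\square$

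**Theorem 3.** *For every $\delta>0$ and $\Delta\ge2$, the worst-case integrality gap of the IP formulation lies between $\rho/8$ and $24\rho$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $n$ be a multiple of $\Delta$, and let $H$ be the complete graph on $n$ vertices with edge weights $1/(n-1)$. Use $n/\Delta$ groups of size $\Delta$. Setting $y_a=1/2$ for all $a$ and dividing every edge knapsack equally gives an LP solution of value $n/2$.

By Lemma 4, a packable set of size $s$ satisfies

$$\frac{s(s-1)}{2(n-1)}\le\delta\min\left\{s,\frac n\Delta\right\}.$$

Hence $s\le1+n\min\{2\delta,\sqrt{2\delta/\Delta}\}$. Letting $n\to\infty$, the gap is at least

$$\max\left\{1,\ \frac1{4\delta},\ \sqrt{\frac{\Delta}{8\delta}}\right\}\ge\frac\rho{5+\sqrt8}>\frac\rho8.\qquad\square$$

### 2.6 Approximation Hardness of the S-MK-AR-PC($\delta$)

We use the following consequence of the main theorem of Chan [4], applied to a punctured Hadamard code. Chan's completeness and soundness are $1-\epsilon$ and at most $2K/2^K+\epsilon$. The weaker values below leave room to replace weights on constraints by multiplicities.

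**Proposition 1.** (Chan [4]) *Fix an integer $K\ge5$. Consider a list of $M$ Boolean constraints, each involving at most $K$ variables and having at most $2K$ satisfying assignments to those variables. It is NP-hard to distinguish the case in which at least $M/2$ constraints can be satisfied simultaneously from the case in which at most $3KM/2^K$ can.*

**Theorem 4.** *Fix a rational $\delta>0$ and an integer $\Delta\ge2$ with $\rho\ge32$, and let $K=\lceil\log_2\rho\rceil$. Unless P=NP, no polynomial-time algorithm approximates the S-MK-AR-PC($\delta$) with a ratio smaller than $\rho/(48K^3)$, even if every knapsack admits at most $\Delta$ items and all sizes and profits are 1.*

*Proof.* Take an instance from Proposition 1. By duplicating the list, we may assume $M\ge\Delta$.

Let $H$ be the following weighted version of the conflict graph of Feige et al. [7]. Its vertices are the pairs consisting of a constraint and a satisfying assignment to its variables. There are $n\le2KM$ of them. For a variable $i$, let $n_i$ be the number of vertices that assign a value to $i$; we ignore variables with $n_i=0$. For each $i$ and each pair of vertices that assign opposite values to $i$, add an edge of weight $1/(Kn_i)$.

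Every weighted degree is at most 1, and $\sum_in_i\le2K^2M$. The independence number of $H$ equals the maximum number of simultaneously satisfiable constraints. Partition the vertices into $g=\lceil n/\Delta\rceil\le4KM/\Delta$ groups of size at most $\Delta$, and form $L(H)$.

In the first case of Proposition 1, Lemma 4 gives $OPT\ge M/2$.

In the second case, let $S$ be packable and let $s=|S|$. Let $s_{i0}$ and $s_{i1}$ count the vertices of $S$ that assign 0 and 1 to $i$, respectively. Put $\mu=\sum_i\min\{s_{i0},s_{i1}\}$. Deleting the minority side of every variable leaves an independent set, so

$$s-\mu\le\frac{3KM}{2^K}\le\frac{3KM}\rho.$$

By the Cauchy–Schwarz inequality and Lemma 4,

$$\mu^2\le\Big(\sum_in_i\Big)\Big(\sum_i\frac{s_{i0}s_{i1}}{n_i}\Big)\le2K^3M\,\omega(F[S])\le2K^3M\delta\min\left\{s,\frac{4KM}\Delta\right\}.$$

If $\mu\le s/2$, the first of these bounds gives $s\le6KM/\rho$. Otherwise $s^2\le4\mu^2$, and the second gives both $s\le8K^3M\delta$ and $s\le\sqrt{32}\,K^2M\sqrt{\delta/\Delta}$. Since $\max\{1/\delta,\sqrt{\Delta/\delta}\}\ge(\rho-1)/2\ge\rho/3$, in either case we have $s\le24K^3M/\rho$.

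An algorithm with ratio smaller than $\rho/(48K^3)$ would therefore distinguish the two cases of Proposition 1. $\square$

**Theorem 5.** *Fix $\epsilon>0$ and a rational $\delta>0$. Unless P=NP, the S-MK-AR-PC($\delta$) has no polynomial-time algorithm with ratio $O((n/\delta)^{1/2-\epsilon})$ or $O((m/\delta)^{1/3-\epsilon})$, even if all sizes and profits are 1. The same holds when $\delta$ is not fixed but is restricted to be $\Theta(n^\gamma)$, for any fixed $\gamma\in[-1,1)$.*

*Proof.* We may assume $\epsilon<1/3$. Let $G$ be a graph with $q$ vertices and independence number $\alpha$, where $q$ is sufficiently large. For the first claim, use the given $\delta$. For the second, choose a rational $\delta=\Theta(q^{2\gamma/(1-\gamma)})$ with $\delta\ge1/q$. In both cases, let $t=\lceil\delta q\rceil\le2\delta q$.

Let $H$ consist of $t$ disjoint copies of $G$, with all edge weights $1/q$, and put all vertices in one group. The instance $L(H)$ has polynomial size, with

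$$n=tq\le2\delta q^2,\qquad m\le t\left(\binom q2+q\right)+1\le tq^2\le2\delta q^3.$$

For the second claim, note that $n=\Theta(q^{2/(1-\gamma)})$, and hence $\delta=\Theta(n^\gamma)$.

Either of the two ratios is $O(q^{1-2\epsilon})$ on this instance. By Lemma 4, $OPT\ge t\alpha$. An algorithm with such a ratio thus returns a packable set $S$ with $|S|=\Omega(t\alpha/q^{1-2\epsilon})$.

Again by Lemma 4, $S$ spans at most $\delta q\le t$ edges. After deleting one endpoint of each of them, some copy of $G$ contains an independent set of size at least $|S|/t-1$. A single vertex is also independent, so we obtain an independent set of size at least

$$\max\left\{1,\frac{|S|}t-1\right\}\ge\frac{|S|}{2t}=\Omega\!\left(\frac\alpha{q^{1-2\epsilon}}\right).$$

Approximating the Maximum Independent Set Problem within $q^{1-\epsilon}$ is NP-hard [14], so P=NP. $\square$

## 3 Splittable Packing in Polymatroids

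### 3.1 Problem Definition

We now replace the knapsacks by a monotone submodular function $f:2^I\to\mathbb Q$ with $f(\emptyset)=0$. The function is given by a value oracle, and as usual the input size includes a bound on the encoding length of its values. A set $S$ is *packable* if $\ell(T)\le f(T)$ for all $T\subseteq S$. The pooled capacity constraint becomes

$$f(\{a\})\ge(1+\delta)\ell(a)\quad\text{for all }a\in I.$$

We call the problem of finding a packable set of maximum profit the P-PC($\delta$). By (1), the S-MK-AR-PC($\delta$) is the case $f(T)=c(N(T))$.

Another case is a capacitated directed network with one source, where item $a$ demands $\ell(a)$ units at a sink. Let $f(T)$ be the maximum flow from the source to the sinks of $T$. This function is submodular, and the packable sets are exactly the sets of demands that can be routed together [11].

### 3.2 Approximability of the P-PC($\delta$)

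Sample-and-Refill reasons about individual knapsacks, which are no longer available. Instead, we measure the overload that would arise if one item asked for its size together with its slack. As before, $\prec$ orders the items by non-decreasing size. Define

$$\varphi_a(S)=\frac1{\delta\ell(a)}\max\Big\{\ell(T)+\delta\ell(a)\,\mathbf 1[a\in T]-f(T)\ :\ T\subseteq\{a\}\cup\{a'\in S:a'\prec a\}\Big\}.$$

This value is computable in polynomial time by submodular function minimization [8]. It is monotone in $S$, and it does not depend on whether $a\in S$. The pooled constraint gives $\varphi_a(\emptyset)=0$. We write $S+e$ for $S\cup\{e\}$.

**Lemma 5.** *For any $S\subseteq I$, the set $S^*=\{a\in S:\varphi_a(S)\le1\}$ is packable.*

*Proof.* Let $T\subseteq S^*$ be non-empty, and let $a$ be its last item in the order $\prec$. Then $\ell(T)+\delta\ell(a)-f(T)\le\delta\ell(a)\varphi_a(S)\le\delta\ell(a)$. Hence $\ell(T)\le f(T)$. $\square$

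**Lemma 6.** *For any packable set $O$, any $S\subseteq I$, and any $a\in I$,*

$$\sum_{e\in O}\big(\varphi_a(S+e)-\varphi_a(S)\big)\le\frac{1+\delta+|S|}\delta.$$

*Proof.* The expression maximized in the definition of $\varphi_a$ is supermodular in $T$. If $T_1$ and $T_2$ are maximizers for $S_1$ and $S_2$, then $T_1\cup T_2$ and $T_1\cap T_2$ are candidates for $S_1\cup S_2$ and $S_1\cap S_2$. Hence $\varphi_a$ is supermodular, and the left-hand side is at most $\varphi_a(S\cup O)-\varphi_a(S)\le\varphi_a(S\cup O)$.

Let $T$ be a maximizer for $S\cup O$. We have $f(T)\ge f(T\cap O)\ge\ell(T\cap O)$. Also, $T\setminus O\subseteq S+a$, and every item of $T$ has size at most $\ell(a)$. Therefore

$$\delta\ell(a)\,\varphi_a(S\cup O)\le\ell(T\setminus O)+\delta\ell(a)\le(|S|+1+\delta)\ell(a).\qquad\square$$

Set

$$\theta=\min\left\{\frac{\delta n}{4(1+\delta)},\frac{\sqrt{\delta n}}2\right\},\qquad t=\lfloor\theta\rfloor,\qquad \eta=\frac{1+\delta+t}{\delta n}.$$

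Then $t\le n$ and $t\eta\le\frac14+\frac14=\frac12$. Let $Q$ be the polytope of all $y\in[0,1]^I$ such that

$$\sum_{e\in I}\frac{y_e}n\big(\varphi_a(S+e)-\varphi_a(S)\big)\le\eta\quad\text{for all }a\in I\text{ and all }S\subseteq I\text{ with }|S|\le t. \tag{4}$$

By Lemma 6, $Q$ contains the indicator vector of every packable set. We do not separate over all of (4). The next lemma shows that it is enough to check the sets met during rounding.

**Lemma 7.** *Given $y\in[0,1]^I$, we can find in deterministic polynomial time either a violated inequality of (4) or a packable set of profit at least $\frac t{4n}\,p\cdot y$.*

*Proof.* For $S\subseteq I$ and $0\le i\le t$, define

$$\pi_a(S,i)=\begin{cases}1&\text{if }a\in S,\\ 1-(1-y_a/n)^i&\text{otherwise,}\end{cases}\qquad \Gamma(S,i)=\sum_ap(a)\,\pi_a(S,i)\big(1-\varphi_a(S)-i\eta\big).$$

We start at $(S,i)=(\emptyset,t)$ and decrease $i$ to 0, adding at most one item in each step. Since $t\eta\le1/2$ and $1-(1-y_a/n)^t\ge ty_a/(2n)$, the initial value is $\Gamma(\emptyset,t)\ge\frac t{4n}\,p\cdot y$.

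At a pair $(S,i)$ with $i\ge1$, check the $n$ inequalities (4) for this $S$. If one is violated, return it. Otherwise, consider the random set $S'$ obtained by adding item $e$ to $S$ with probability $y_e/n$, and adding nothing with the remaining probability. Then $\mathbb E[\pi_a(S',i-1)]=\pi_a(S,i)$. Moreover, every outcome satisfies

$$\pi_a(S',i-1)\big(\varphi_a(S')-\varphi_a(S)\big)\le\pi_a(S,i)\big(\varphi_a(S')-\varphi_a(S)\big).$$

Indeed, if $a\in S'\setminus S$, then both sides vanish. In all other cases $\pi_a(S',i-1)\le\pi_a(S,i)$, and the difference in parentheses is non-negative. By (4), the expectation of the right-hand side is at most $\pi_a(S,i)\eta$. Consequently,

$$\mathbb E[\Gamma(S',i-1)]\ge\sum_ap(a)\,\pi_a(S,i)\big(1-\varphi_a(S)-(i-1)\eta-\eta\big)=\Gamma(S,i).$$

We evaluate the at most $n+1$ outcomes and move to the best one, so $\Gamma$ does not decrease.

When $i=0$, we return $S^*$. It is packable by Lemma 5, and

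$$p(S^*)\ge\sum_{a\in S}p(a)\big(1-\varphi_a(S)\big)=\Gamma(S,0)\ge\Gamma(\emptyset,t).\qquad\square$$

**Theorem 6.** *The P-PC($\delta$) has a deterministic polynomial-time algorithm with ratio $64(1+\sqrt{n/\delta})$.*

*Proof.* Let $p_{\max}$ be the largest profit, which we may assume is positive. Since $p_{\max}\le OPT\le np_{\max}$, one of the values $W=2^jp_{\max}$ with $0\le j\le\log_2n$ satisfies $W\le OPT<2W$.

For each such value $W$, run the ellipsoid method [8] to find a point of $Q_W=\{y\in Q:p\cdot y\ge W\}$. At a query point, first check $y\in[0,1]^I$ and $p\cdot y\ge W$, and then apply Lemma 7. If the lemma returns an inequality, use it as a cut. If it returns a set, record the set and stop this run. All cuts are valid for $Q_W$ and have polynomial encoding length, so each run takes polynomial time.

For the correct $W$, the polytope $Q_W$ is non-empty. That run therefore either stops with a set or finds a point of $Q_W$. In the latter case, Lemma 7 applied to this point must return a set. Either way, we obtain profit at least $\frac t{4n}W\ge\frac t{8n}OPT$.

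We output the best of the recorded sets and the most profitable single item. The single item guarantees the ratio $n$. If $t\ge1$, the ratio is also at most $8n/t\le16n/\theta$. If $t=0$, then $\theta<1$ and $n\le16n/\theta$. Hence the ratio is at most

$$\min\left\{n,\ \max\left\{64+\frac{64}\delta,\ 32\sqrt{\frac n\delta}\right\}\right\}\le64\left(1+\sqrt{\frac n\delta}\right),$$

where we used $\min\{n,1/\delta\}\le\sqrt{n/\delta}$. $\square$

**Corollary 1.** *Consider a directed network with one source and $n$ splittable all-or-nothing demands, each at most $1/(1+\delta)$ times the maximum flow from the source to its sink. The maximum profit can be approximated within $O(1+\sqrt{n/\delta})$ in deterministic polynomial time, without exceeding any capacity. For fixed $\delta,\epsilon>0$, the ratio $n^{1/2-\epsilon}$ is not achievable in polynomial time unless P=NP.*

*Proof.* The algorithm is that of Theorem 6. For the hardness, take an instance from Theorem 5. Join a new source to each knapsack $b$ by an arc of capacity $c(b)$, and join $b$ to each item of $N(b)$ by an arc of the same capacity. This network has $f(T)=c(N(T))$. $\square$

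## 4 Conclusion

We have studied splittable packing when every item can reach a total capacity of at least $1+\delta$ times its size. For fixed $\delta>0$, the approximability of the S-MK-AR-PC($\delta$) has exponent $1/2$ in the number of items and $1/3$ in the number of knapsacks, unless P=NP. When each knapsack admits at most $\Delta$ items, it is $1+1/\delta+\sqrt{\Delta/\delta}$ up to a polylogarithmic factor in this quantity.

Two questions remain open. The first is to close the factor $O(\log^3\rho)$ between Theorems 1 and 4. By Theorem 3, improving the algorithm by more than a constant factor would require a bound on the optimum stronger than our LP. The second is whether the ratio $O(m^{1/3})$ for fixed $\delta$ extends to single-source networks with $m$ arcs.
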